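# A simplex method with convergent iterates for bounded infinite network flow problems with integer supplies and demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryan, Smith and Epelman gave a simplex method for acyclic pure-supply infinite networks that converges in value, and along a subsequence to an optimal extremal flow. We give a simplex method whose entire sequence of iterates converges to an optimal extremal flow, and we allow both supplies and demands. We assume that the network is locally finite, supplies are integer, the feasible flow on each arc is bounded, and cost tails vanish uniformly. Neither nondegeneracy nor uniqueness of the optimum is required. In this generality the method is abstract, and it may reselect the degenerate part of a basis between moves. We characterize the initial trees from which ordinary tree pivots suffice for all costs. Under a recourse condition, which covers every pure-supply network and some networks with infinitely many demand nodes, each iteration is a finite computation. For pure-supply networks we also give a convergent pivot rule under which no arc enters the basis twice.

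**Keywords:** network simplex method, infinite networks, solution convergence

**AMS subject classifications:** 90C35, 90C49, 05C63

## 1 Introduction

In an infinite-horizon planning problem, the first decisions are the ones to be implemented. An algorithm whose objective values approach the optimum may still reverse those decisions infinitely often. This paper asks whether a simplex method, which must move between adjacent extreme points without increasing cost, can be made to settle on one optimal solution.

Our starting point is the main theorem of Ryan, Smith and Epelman [10, Theorem 4.8]. It concerns acyclic networks with bounded nonnegative integer supplies and discounted costs. Their layered simplex method converges in value, and a subsequence of its iterates converges to an optimal extremal flow. They leave open the treatment of mixed supplies and demands and the question of finite implementation. The subsequence in their theorem cannot be removed: in Example 6.1 their method changes the first decision infinitely often.

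Several other simplex methods for infinite problems are known to converge in value. Sharkey and Romeijn [13] treat capacitated networks under a regularity condition on the dual. The method of Ghate, Sharma and Smith [5] has finite iterations. Its iterates are adjacent for dynamic programs, though not in general. Ghate and Smith [6] treat nonstationary Markov decision processes. The general methods of Ghate, Ryan and Smith [4] and of Smith and Ryan [14] assume nondegeneracy, and [14, Corollary 1] obtains convergence of the iterates when the optimum is unique. The dual-ascent method of [9] converges to an optimal dual solution. To our knowledge, none of these works proves convergence of the primal iterates when there are several optima.

Solution convergence without uniqueness has been studied for finite-horizon approximations, where Schochetman and Smith [12] and S. M. Ryan, Bean and Smith [11] obtain it by tie-breaking. Those approximations are not required to follow improving edges. The requirement matters, because a pivot that improves a tie-breaking objective can raise the true cost.

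We combine lexicographic tie-breaking with the parametric pivot rule of Gass and Saaty [3]. Two devices keep the true cost decreasing. A new penalty is placed on an arc only when that arc carries no flow. Also, the lowering of a penalty stops only at a flow from which no improvement of the penalized cost can change the penalty paid.

Our main result, Theorem 4.4, weakens the hypotheses of [10, Theorem 4.8] and strengthens its conclusion. Supplies may have either sign, and acyclicity and discounting are replaced by bounded feasible flows and uniformly small cost tails. The flow on every arc is eventually constant, and the limit is an optimal extremal flow. As in [10], the general method needs infinite computation. Theorem 5.4 and Corollary 5.5 give a finite implementation on a class that strictly contains the pure-supply networks.

Section 2 states the problem, and Section 3 studies edges of the feasible region. Section 4 contains the method and the main theorem. Section 5 treats tree pivots and finite implementation. Section 6 gives a sharper result for pure-supply networks, and Section 7 concludes.

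## 2 Network flow problems with supplies and demands

### 2.1 Graph structure

Let $G=(\mathcal N,\mathcal A)$ be a countably infinite directed graph with node-arc incidence matrix $M$.

**Assumption 1.** $G$ is connected and locally finite.

A *ray* is a one-way infinite path. A *cycle* is a finite cycle or a two-way infinite path. Arc directions are ignored unless we say "directed." A *forest* is a set of arcs containing no cycle, and a *spanning tree* is a forest containing a ray from every node. We identify an oriented path or cycle with its signed incidence vector. A *circulation* is a vector $z$ with $Mz=0$.

**Lemma 2.1.** If $a$ is an arc of a forest $E$, then an end of $a$ lies in a finite component of $(\mathcal N,E\setminus\{a\})$. The only circulation supported on a forest is zero.

*Proof.* If both components were infinite, König's lemma would give a ray in each, and hence a cycle through $a$. Summing the equations $Mz=0$ over the finite component gives $z_a=0$. □

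We call such a component a *finite side* of $a$.

### 2.2 Node supplies and arc costs

Given supplies $b$ and costs $c$, the problem is

$$(P)\qquad Z^\star=\min\{Z(x):=c\cdot x \;:\; x\in X\},\qquad X:=\{x\ge 0: Mx=b\}.$$

**Assumption 2.** Each $b_i$ is an integer, of either sign, and $X\neq\emptyset$.

Fix finite arc sets $A_1\subseteq A_2\subseteq\cdots$ with union $\mathcal A$.

**Assumption 3.** (i) There are positive integers $u_a$ such that $x\le u$ for all $x\in X$. (ii) There are numbers $\tau_n\to0$ such that $\sum_{a\notin A_n}|c_a|x_a\le\tau_n$ for all $x\in X$.

These assumptions are in force throughout. The bounds $u_a$ need not be uniform, and the validity of (ii) does not depend on the choice of the sets $A_n$.

Call a network *staged* if its nodes are partitioned into finite stages $S_0,S_1,\dots$ with the following properties, where $K_n=S_0\cup\dots\cup S_{n-1}$:

- every arc leads to a later stage, and $|b_i|\le\bar b$ for all $i$;
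- $|c_{ij}|\le\gamma\beta^k$ for $i\in S_k$, where $0<\beta<1$;
- $\sum_k\beta^k|K_{k+1}|<\infty$.

The pure-supply networks of [10] are staged networks in which $b\ge0$ and every node has an outgoing arc.

**Lemma 2.2.** Every staged network satisfies Assumption 3.

*Proof.* Arcs with tails in $S_k$ leave $K_{k+1}$, and no arc enters that set. Their total flow is therefore at most $\bar b|K_{k+1}|$. Let $A_n$ consist of the arcs with tails in $K_n$, and take $\tau_n=\gamma\bar b\sum_{k\ge n}\beta^k|K_{k+1}|$. □

Our setting also includes arbitrary locally finite networks with integer supplies and integer capacities $k_a$ satisfying $\sum_a|c_a|k_a<\infty$. Use the standard transformation: replace $(i,j)$ by a node of supply $k_{ij}$ with a free arc to $i$ and an arc of cost $c_{ij}$ to $j$, and lower $b_i$ by $k_{ij}$.

### 2.3 Properties of the problem

We use the following theorem of Romeijn, Sharma and Smith [8], in the form stated in [10, Theorems 3.1 and 3.2].

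**Theorem 2.3.** Under Assumptions 1 and 2, a feasible flow is extremal if and only if its support is a forest. Every extremal flow is integer. Every forest is contained in a spanning tree.

The set $X$ is compact in the product topology, as is the set $I$ of integer feasible flows. A convergent sequence in $I$ is eventually constant on each arc.

A vector $g$ is an *admissible cost* if $g-c$ has finite support. Let $g^n$ agree with $g$ on $A_n$ and vanish elsewhere. Once $A_n$ contains the support of $g-c$,

$$|g\cdot x-g^n\cdot x|\le\tau_n\qquad(x\in X).\tag{2.1}$$

Thus $g\cdot x$ is continuous on $X$. By Bauer's principle [1, Theorem 7.69], its minimum is attained at an extremal flow, and hence in $I$.

For $B\subseteq\mathcal A$, the set $X_B=\{x\in X:\operatorname{supp}x\subseteq B\}$ is a compact face of $X$. We call it a *coordinate face*.

## 3 Extremal flows and their neighbors

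Two distinct extremal flows are *adjacent*, or *neighbors*, if the segment joining them is a face of $X$. In this section we show that an extremal flow far from optimal in value has a substantially better neighbor.

A *wired digraph* is a countable directed multigraph with a distinguished vertex $\infty$, in which all other vertices have finite degree. A directed ray avoiding $\infty$ counts as a path that ends at $\infty$, or starts there if it is directed from infinity. With this convention, directed paths and cycles visit every vertex, including $\infty$, at most once.

**Lemma 3.1.** Let $z\ge0$ be a vector on the arcs of a wired digraph.

(i) If the net outflow at every $v\ne\infty$ is $\mathbf 1_{v=p}-\mathbf 1_{v=q}$, then $\operatorname{supp}z$ contains a directed path from $p$ to $q$.

(ii) If $z$ is integer and has zero net outflow at every $v\neq\infty$, then $z$ is a sum of countably many directed cycles.

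*Proof.* (i) Work in $\operatorname{supp}z$ with $\infty$ deleted. Let $R^+$ be the set reachable from $p$ by finite directed paths, and $R^-$ the set from which $q$ is so reachable. These sets are empty when $p=\infty$ or $q=\infty$, respectively. If they meet, we are done.

Suppose they are disjoint and $p\ne\infty$. If $R^+$ is finite, its net outflow is 1, so an arc of $\operatorname{supp}z$ leads from it to $\infty$. If $R^+$ is infinite, it contains a directed ray from $p$. Either way there is a path from $p$ to $\infty$ through $R^+$. Symmetrically, there is a path from $\infty$ to $q$ through $R^-$. Concatenate the two paths, either of which may be trivial.

(ii) If $z_e\ge1$ for an arc $e=(q,p)$, lower $z_e$ by one and apply (i). This gives a directed cycle through $e$ that can be subtracted from $z$. Exhaust the arcs in order, each in finitely many steps. □

For a forest $E$, let $G/E$ be the wired digraph obtained by contracting each finite component of $(\mathcal N,E)$ to a vertex and merging all infinite components into $\infty$. Its arc set is $\mathcal A\setminus E$. Write $[i]$ for the image of node $i$.

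A directed path in $G/E$ from $[j]$ to $[i]$ *lifts* to a signed unit flow from $j$ to $i$ in $G$. Count $j$ as the first node of arrival and $i$ as the last node of departure. In each finite component visited, add the $E$-path from the arrival node to the departure node. At $\infty$, add the $E$-ray from the arrival node and subtract the $E$-ray from the departure node, whenever these nodes exist. If the two rays merge, their common part cancels. All entries of the lift lie in $\{0,\pm1\}$. Directed cycles lift to circulations in the same way.

**Lemma 3.2.** Let $x$ be extremal, and let $d$ be the lift of a directed cycle of $G/\operatorname{supp}x$. Then $x+\theta d$ is a neighbor of $x$ for some integer $\theta\ge1$.

*Proof.* Let $f\in X$ be supported on $\operatorname{supp}x\cup\operatorname{supp}d$. Each finite component of $(\mathcal N,\operatorname{supp}x)$ has total supply zero, so $f$ takes one value $\alpha$ on all arcs of the contracted cycle. By Lemma 2.1, $f=x+\alpha d$. This coordinate face is therefore the segment $0\le\alpha\le\theta$, where $\theta=\min\{x_a:d_a=-1\}$. The minimum is over a nonempty set by Assumption 3(i), and it is a positive integer. □

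**Theorem 3.3 (Uniform improvement).** Let $g$ be admissible, let $F$ be a nonempty coordinate face, and let $\epsilon>0$. There is $\delta>0$ such that every extremal $x\in F$ with $g\cdot x\ge\min_F g+\epsilon$ has a neighbor $y\in F$ with $g\cdot y\le g\cdot x-\delta$.

*Proof.* Write $F=X_B$ and delete the arcs outside $B$; connectivity is not used below. If the theorem fails, there are extremal flows $x^k$ with gap at least $\epsilon$ that no neighbor improves by $1/k$. Pass to a subsequence with $x^k\to\bar x\in I$. Then $\bar x$ is not optimal.

Let $f$ be an integer minimizer. Orient the arcs by the sign of $f-\bar x$ and apply Lemma 3.1(ii). The costs of the resulting cycles sum absolutely to $g\cdot(f-\bar x)$. Hence there is a cycle $D$ with $\bar x+D\in I$ and $g\cdot D=-\eta<0$.

Choose $A=A_n$ containing $\operatorname{supp}(g-c)$ with $8\tau_n\le\eta$. Let $P$ be a finite subpath of $D$, from node $i$ to node $j$, containing all arcs of $D$ in $A$. If $D$ is finite, take $P=D$ and $i=j$. Consider any $k$ so large that $x^k=\bar x$ on $A$ and on $P$.

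We first close $P$ by a path of small cost. Put $E=\operatorname{supp}x^k\setminus A$, and call the components of $(\mathcal N,E)$ *pieces*. The vector
$$z=\bar x+D-x^k-P$$
is a signed unit flow from $j$ to $i$. It vanishes on $A$ and on $P$, and it equals $\bar x+D\ge0$ on every other arc outside $E$. Lemma 3.1(i) gives a directed path $\hat Q$ in $G/E$ from $[j]$ to $[i]$ within its support. Let $Q$ be the lift of $\hat Q$.

Both $Q$ and $D-P$ have entries in $\{0,\pm1\}$ and vanish on $A$. Each is supported on the union of the supports of two integer feasible flows. So each has cost at most $2\tau_n$ in absolute value. The circulation $d=P+Q$ therefore satisfies
$$g\cdot d\le-\eta+4\tau_n\le-\eta/2 .$$
Outside $\operatorname{supp}x^k$ its entries are 0 or 1. By Lemma 3.1(ii), this part of $d$ is a sum of arc-disjoint directed cycles of $G/\operatorname{supp}x^k$.

We bound the number of these cycles independently of $k$. Mark each piece that contains an end of an arc of $A$. Mark the arcs of $P$, and the arcs of $\hat Q$ incident to a marked piece. Since $\hat Q$ is a path, at most $\kappa=|P|+4|A|$ arcs are marked. Unmarked pieces are whole components of $(\mathcal N,\operatorname{supp}x^k)$. A cycle with no marked arc would thus be a directed cycle of $G/E$ contained in the path $\hat Q$, which is impossible. So there are at most $\kappa$ cycles.

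By Lemma 2.1 their lifts sum to $d$, and one of them costs at most $-\eta/(2\kappa)$. Lemma 3.2 gives a neighbor improving $x^k$ by at least $\eta/(2\kappa)$. This is a contradiction for large $k$. □

The next lemma identifies the arcs that we will penalize.

**Lemma 3.4.** Let $x$ be extremal and let $A$ be a finite arc set. There is a finite set $U$ of arcs on which $x$ vanishes, such that any two feasible flows agreeing on $U$ also agree on $A$.

*Proof.* Let $a\in A$. If $x_a=0$, put $a$ in $U$. Otherwise let $W$ be a finite side of $a$ in $\operatorname{supp}x$, and put in $U$ all other arcs with exactly one end in $W$. These carry no flow in $x$. Summing the balance equations over $W$ expresses the flow on $a$ in terms of the flows on these arcs. □

**Remark 3.5.** A move between neighbors $y$ and $y'$ is a nondegenerate pivot from a suitable basis of $y$. Their midpoint is at least $1/2$ on its support, so every cycle in that support is parallel to $y'-y$. Such a cycle exists by Lemma 2.1, and it contains an arc $a$ with $y_a=0$. Delete $a$ from the support and extend the resulting forest to a spanning tree. Entering $a$ into this tree moves $y$ to $y'$.

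## 4 A simplex method

The method looks for neighbors within a *pricing family*. This is an increasing sequence of coordinate faces $F_1\subseteq F_2\subseteq\cdots$ whose union is dense in $X$, with the initial flow in $F_1$. The choice $F_n=X$ is always available. Section 5 uses finite-dimensional faces.

A *penalty* is a nonnegative vector of finite support. A penalty takes only finitely many values on $I$. For an admissible cost $g$ and a penalty $h$, call $x\in I$ *$(g,h)$-stable* if

$$f\in I,\quad (g+h)\cdot f\le(g+h)\cdot x\quad\Longrightarrow\quad h\cdot f=h\cdot x .$$

From a stable flow, a move that lowers $g+h$ lowers $g$ by the same amount.

In the procedures below, the level $t$ is always large enough that $A_t$ contains the supports of $g-c$ and $h$.

**Procedure 1 (Testing stability at level $t$).** Let $J_t$ be the finite set of integer vectors $z$ supported on $A_t$ such that:

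- $0\le z\le u$;
- flow balance holds at each node whose arcs all lie in $A_t$;
- $\sum_{a\in A_t\setminus A_n}|c_a|z_a\le\tau_n$ for all $n<t$.

A flow $y\in I$ *passes the test for $(g,h)$* if
$$(g^t+h)\cdot z>(g^t+h)\cdot y+2\tau_t\quad\text{for all }z\in J_t\text{ with }h\cdot z\ne h\cdot y .$$

**Lemma 4.1.** (i) A flow that passes is $(g,h)$-stable.

(ii) Suppose $h$ is constant on the minimizers of $g+h$ over $I$. Then there are $\mu>0$ and $t_0$ such that every $y\in I$ whose $(g+h)$-cost is within $\mu$ of the minimum passes at every level $t\ge t_0$.

*Proof.* Every $f\in I$ restricts to a member of $J_t$, so (i) follows from (2.1).

Suppose (ii) fails, and let $v$ be the minimum. There are levels $t_k\to\infty$ and flows $y^k\in I$ with $(g+h)\cdot y^k\to v$ that fail the test, with witnesses $z^k\in J_{t_k}$. Along a subsequence, $y^k\to\bar y$ and $z^k\to\bar z$. Both limits lie in $I$, and $h\cdot\bar y\ne h\cdot\bar z$. For fixed large $n$ and $t_k>n$,
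$$(g^n+h)\cdot z^k\le(g^{t_k}+h)\cdot z^k+\tau_n\le(g+h)\cdot y^k+3\tau_{t_k}+\tau_n .$$
Letting $k\to\infty$ and then $n\to\infty$ gives $(g+h)\cdot\bar z\le v$. Thus $\bar y$ and $\bar z$ are both minimizers, a contradiction. □

The next procedure is a truncated form of the parametric rule of [3]. For neighbors $y,y'$ define
$$\Delta_t(y,y')=g^t\cdot(y'-y)+2\tau_t+1/t .$$
By (2.1),
$$g\cdot(y'-y)+1/t\le\Delta_t(y,y')\le g\cdot(y'-y)+4\tau_t+1/t.\tag{4.1}$$

**Procedure 2 (A trial path).** The input is a coordinate face $F$, a $(g,h)$-stable extremal flow $x\in F$, a number $\lambda\in(0,1]$ and a level $t$. Start at $y=x$.

(i) While some neighbor $y'\in F$ has $\Delta_t(y,y')+h\cdot(y'-y)\le0$, move to such a neighbor.

(ii) Then, while some neighbor $y'\in F$ has
$$h\cdot(y'-y)>0\quad\text{and}\quad\frac{-\Delta_t(y,y')}{h\cdot(y'-y)}>\lambda,$$
move to such a neighbor with the largest ratio.

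The largest ratio exists because the ratio depends only on the integer flows on $A_t$.

**Lemma 4.2.** A trial path is finite. Along it, $g$ strictly decreases and $h$ does not decrease. If the other inputs are fixed and $t\to\infty$, the $(g+\lambda h)$-cost of its endpoint tends to $\min_F(g+\lambda h)$.

*Proof.* Each move in step (i) lowers $g+h$ by at least $1/t$, so there are finitely many. By stability, these moves leave $h$ unchanged and lower $g$. Each move in step (ii) raises $h$, so their number is bounded independently of $t$. By (4.1), these moves lower $g+\lambda h$, and hence $g$.

Suppose the endpoint gaps for $g+\lambda h$ stay above a positive constant along some sequence $t\to\infty$. Pass to a subsequence on which step (ii) visits $y_t^0,\dots,y_t^r$, with $r$ fixed and $y_t^i\to\bar y^i$ for each $i$. Since $g+\lambda h$ decreases in step (ii), no $\bar y^i$ minimizes it over $F$.

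When step (i) stops, no neighbor in $F$ improves $g+h$ by more than $4\tau_t+1/t$. Theorem 3.3 therefore shows that $\bar y^0$ minimizes $g+h$ over $F$.

Suppose inductively that $\bar y^i$ minimizes $g+\rho h$ over $F$ for some $\rho\in[\lambda,1]$. The set of such $\rho$ is closed. Take its least element, so that $\rho>\lambda$, and fix $\rho'\in(\lambda,\rho)$. The flow $\bar y^i$ does not minimize $g+\rho'h$. By Theorem 3.3 there is $\delta>0$ such that, for large $t$, the flow $y_t^i$ has a neighbor $y'\in F$ with
$$(g+\rho'h)\cdot(y'-y_t^i)\le-\delta .$$
On the other hand, $(g+\rho h)\cdot(y'-y_t^i)\ge-o(1)$. Subtracting gives $h\cdot(y'-y_t^i)>0$ for large $t$. By (4.1), the ratio of this neighbor exceeds $\rho'$ for large $t$.

Step (ii) therefore does not stop at $y_t^i$, so $i<r$. The chosen move also has ratio above $\rho'$, and so it lowers $g+\rho'h$. Letting $t\to\infty$ and then $\rho'\uparrow\rho$ shows that $\bar y^{i+1}$ minimizes $g+\rho h$. The induction reaches $i=r$, where it gives the contradiction $r<r$. □

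**Procedure 3 (Lowering a penalty).** The input is a $(g,h)$-stable extremal flow $x$ and a bound $\bar\lambda\in(0,1]$. Let $n_0$ be the index of the face used by the last accepted trial, initially 1. Thus $x\in F_{n_0}$.

For successive levels $t$, and for all $n_0\le n\le t$ and $1\le i\le t$, run Procedure 2 from $x$ with $F=F_n$ and $\lambda=\bar\lambda/i$. Apply the level-$t$ test for $(g,\lambda h)$ to the endpoint. Accept the first trial that passes, move along its path, and return its endpoint and $\lambda$.

Rejected trials are look-ahead computations and do not change the current flow.

**Lemma 4.3.** Procedure 3 accepts after finitely many trials. Its output is $(g,\lambda h)$-stable.

*Proof.* For each of the finitely many values $v$ of $h$ on $I$, let
$$\phi(v)=\min\{g\cdot f: f\in I,\ h\cdot f=v\}.$$
Two of the functions $\lambda\mapsto\phi(v)+\lambda v$ agree at no more than one point. So for some $\lambda=\bar\lambda/i$, the hypothesis of Lemma 4.1(ii) holds for $(g,\lambda h)$. Let $\mu$ be as in that lemma.

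By density and continuity, there is $n\ge n_0$ for which the minimum of $g+\lambda h$ over $F_n$ is within $\mu/2$ of its minimum over $X$. By Lemma 4.2, the trial with these $n$ and $\lambda$ passes for all large $t$. Stability of the output follows from Lemma 4.1(i). □

For a finite list $L$ of arcs, with repetitions allowed, let $L(f)$ be the list of flows on these arcs. Write $\prec$ for lexicographic order. A penalty $w$ *represents* $L$ if, for all integer vectors $f,f'$ between 0 and $u$,
$$w\cdot f<w\cdot f'\iff L(f)\prec L(f').$$
Let $\Gamma(w)$ be the least positive value of $w\cdot(f-f')$ over such vectors, with $\Gamma(0)=\infty$.

A list $U=(a_1,\dots,a_r)$ of distinct arcs is represented by every positive multiple of the weights $p_{a_i}=(1+\max_{a\in U}u_a)^{r-i}$. If $w$ represents $L$, $p$ represents $U$, and $p\cdot u<\Gamma(w)$, then $w+p$ represents $L$ followed by $U$.

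**Algorithm 1 (The penalty simplex method).** Start with an extremal flow $x=x^0$, the empty list $L$, and $w=0$. In phase $j=1,2,\dots$, do the following.

1. Apply Lemma 3.4 to $x$ and $A_j$, and order the resulting set $U$. Choose a penalty $p$ with support $U$ that represents $U$ and whose positive entries all exceed
$$R=\sum_{a\in A_1}|c_a|u_a+2\tau_1+w\cdot u .$$
2. Apply Procedure 3 to $x$, with $(g,h)=(c+w,p)$ and $\bar\lambda\,p\cdot u<\Gamma(w)$. Let it return $x'$ and $\lambda$. Put $w'=w+\lambda p$, and append $U$ to $L$.
3. Apply Procedure 3 to $x'$, with $(g,h)=(c,w')$ and $\bar\lambda\,w'\cdot u\le2^{-j}$. Let it return $x''$ and $\lambda'$. Set $x\leftarrow x''$ and $w\leftarrow\lambda'w'$.

The *iterates* $x^0,x^1,\dots$ are all the flows on the accepted paths, in order. If only finitely many moves are ever made, we repeat the last flow when taking limits. We can now prove the main result.

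**Theorem 4.4.** Let Assumptions 1–3 hold. Run Algorithm 1 from any extremal flow with any pricing family.

(i) Each phase makes finitely many moves. Each move leads to an adjacent extremal flow of strictly smaller cost.

(ii) There is an optimal extremal flow $x^\star$ such that, for every arc $a$, we have $x^m_a=x^\star_a$ for all sufficiently large $m$. In particular, $x^m\to x^\star$ and $Z(x^m)\to Z^\star$.

(iii) At the end of phase $j$, $Z(x)-Z^\star\le2^{-j}+2\tau_j$.

*Proof.* Let $L_j$ be the list at the end of phase $j$, with $L_0$ empty. Each list is an initial segment of the next. By Lemma 3.4, $L_j(f)$ determines a feasible flow $f$ on $A_j$.

**Claim 1.** *At the end of phase $j$, the penalty $w$ represents $L_j$ and $x$ is $(c,w)$-stable. Every move in phase $j$ lowers $Z$, and none lowers $L_{j-1}(x)$ lexicographically.*

The first assertion holds trivially for $j=0$. Assume it for $j-1$, and let $x,w$ be the values at the start of phase $j$.

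We have $p\cdot x=0$. Any $f\in I$ with $p\cdot f\ne0$ has $p\cdot f>R$, and $R$ bounds the variation of $c+w$ over $X$. Thus $x$ is $(c+w,p)$-stable, as step 2 requires. Every move in that step lowers $c+w$. Since $x$ is $(c,w)$-stable, $w$ is constant along the path. Hence $Z$ decreases and $L_{j-1}(\cdot)$ stays constant.

By the choice of $\bar\lambda$, the penalty $w'$ represents $L_j$. We check that $x'$ is $(c,w')$-stable. Suppose $f\in I$ and $(c+w')\cdot f\le(c+w')\cdot x'$. Since $x'$ is $(c+w,\lambda p)$-stable, $p\cdot f=p\cdot x'$. It follows that
$$(c+w)\cdot f\le(c+w)\cdot x'\le(c+w)\cdot x .$$
Stability of $x$ gives $w\cdot f=w\cdot x=w\cdot x'$. Therefore $w'\cdot f=w'\cdot x'$.

Step 3 is thus applicable. Its moves lower $Z$ and do not lower $w'$. So they lower neither $L_j(\cdot)$ nor its initial segment $L_{j-1}(\cdot)$. Its output is $(c,\lambda'w')$-stable, and $\lambda'w'$ represents $L_j$. This proves Claim 1 and, with Lemmas 4.2 and 4.3, part (i).

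**Claim 2.** *The flow on every arc is eventually constant.*

Fix $j$. By Claim 1, the sequence $L_j(x^m)$ is lexicographically nondecreasing after phase $j$. It takes finitely many values, so it is eventually constant. Hence so is the restriction of $x^m$ to $A_j$. Denote the limit of the iterates by $x^\star\in I$.

**Claim 3.** *Part (iii) holds, and $x^\star$ is optimal.*

Take $x,w$ at the end of phase $j$, and let $\hat f$ minimize $c+w$ over $I$. Stability gives $w\cdot\hat f=w\cdot x$. Thus $L_j(\hat f)=L_j(x)$, and the two flows agree on $A_j$. Consequently,
$$Z(x)\le Z(\hat f)+2\tau_j\le Z^\star+w\cdot u+2\tau_j\le Z^\star+2^{-j}+2\tau_j .$$
Continuity of $Z$ gives $Z(x^\star)=Z^\star$.

**Claim 4.** *The flow $x^\star$ is extremal.*

Let $f\in I$ be optimal. In the notation of Claim 3, $(c+w)\cdot\hat f\le(c+w)\cdot f$ and $Z(\hat f)\ge Z(f)$. So $w\cdot x=w\cdot\hat f\le w\cdot f$, and $L_j(x)\preceq L_j(f)$. Apply this at later phases, take initial segments and pass to the limit. We obtain
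$$L_j(x^\star)\preceq L_j(f)\quad\text{for every }j\text{ and every optimal }f\in I.\tag{4.2}$$

Let $X^j$ be the set of flows that lexicographically minimize $L_j$ among all optimal flows. These sets are nested nonempty compact faces of $X$, and the members of $X^j$ agree on $A_j$. Their intersection is therefore a single extremal flow $f^\star$, which is integer by Theorem 2.3. Applying (4.2) to $f^\star$ shows that $x^\star\in X^j$ for every $j$. Hence $x^\star=f^\star$. □

## 5 Tree pivots and finite implementation

### 5.1 When tree pivots suffice

A spanning tree is *feasible* if it contains the support of a feasible flow. A *tree pivot* enters one arc, sends flow around the resulting cycle, and removes a backward arc of least flow. The choice of basis in Remark 3.5 may replace infinitely many zero-flow arcs at once. We now determine when this can be avoided.

For a feasible tree $T^0$, put $F_n=X_{T^0\cup A_n}$. Call $T^0$ *complete* if $\bigcup_nF_n$ is dense in $X$.

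**Theorem 5.1.** (i) If $T^0$ is complete, Algorithm 1 with these faces can be carried out by tree pivots starting from $T^0$. Each move takes finitely many pivots, all but the last degenerate.

(ii) If $T^0$ is not complete, there is a finitely supported cost vector for which no sequence of tree pivots from $T^0$ converges in value to the optimum.

*Proof.* (i) Let $T\subseteq T^0\cup A_n$ be the current tree, $y$ its flow, and $y'\in F_n$ the desired neighbor. The set $B=(T^0\cup A_n)\setminus T$ is finite. By Lemma 2.1, the solutions of $Mx=b$ supported on $T^0\cup A_n$ are the vectors $y+\sum_{a\in B}z_aC_a$, where $C_a$ is the cycle that $a$ forms with $T$.

In these coordinates, each constraint $x_e\ge0$ has a coefficient vector in $\{0,\pm1\}^B$ and a nonnegative integer constant term. Finitely many of the constraints therefore define $F_n$, and we include those with $e\in B$. Simplex pivots in this finite system are tree pivots.

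Choose an auxiliary linear objective that decreases along the edge from $y$ to $y'$ and increases along every other edge of the polytope $F_n$ at $y$. Bland's rule [2] for this objective reaches a nondegenerate pivot after finitely many steps. That pivot must lead to $y'$.

(ii) Separate some feasible flow from the closure of the convex set $\bigcup_nF_n$. The separating functional is continuous on $\mathbb R^{\mathcal A}$, so it has finite support. Every flow reached by tree pivots lies in some $F_n$. □

With demands present, a complete tree need not exist.

**Example 5.2.** For each $k\in\mathbb Z$, take a node $v_k$ of demand 2 and nodes $p_k,q_k$ of supply 1. Each of $p_k,q_k$ has arcs to $v_k$ and $v_{k+1}$. Add a directed ray $z_0,z_1,\dots$ of transshipment nodes, with arcs from $z_{|k|}$ to $p_k$ and $q_k$. The added arcs can carry no flow. With finitely supported costs, this network satisfies Assumptions 1–4 of [10] except for $b\ge0$.

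Let $r_k$ be the flow from $\{p_k,q_k\}$ to $v_{k+1}$. Flow balance makes all $r_k$ equal, and every common value in $[0,2]$ is feasible. A spanning tree omits an arc of each cycle $v_kp_kv_{k+1}q_k$. If it omits an arc into $v_{k+1}$ for infinitely many $k$, then $r_0\le1$ after any finite number of pivots. Otherwise it omits an arc into $v_k$ for infinitely many $k$, and then $r_0\ge1$.

So for every initial tree, one of the objectives $r_0$ and $-r_0$ stays at least 1 above its minimum under all tree pivots. Theorem 4.4 with $F_n=X$ still applies.

### 5.2 Networks with recourse

**Definition 5.3.** A feasible tree $T^0$ has *recourse* if there are finite node sets $K_1\subseteq K_2\subseteq\cdots$ with union $\mathcal N$ such that, for each $n$:

(a) no arc enters $K_n$;

(b) the network induced on $\mathcal N\setminus K_n$ has a feasible flow supported on $T^0$;

(c) $T^0$ contains a directed ray from the head of every arc leaving $K_n$.

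In this case we let $A_n$ consist of the arcs with tails in $K_n$. By *finite computation* we mean finitely many arithmetic operations, comparisons and data queries. A query returns an entry of $b$, $c$, $u$ or $\tau$, a set $K_n$, or the arcs of $G$ and $T^0$ at a node.

**Theorem 5.4.** If $T^0$ has recourse, then it is complete. Every phase of Algorithm 1 with $F_n=X_{T^0\cup A_n}$ can be carried out by tree pivots with finite computation.

*Proof.* Let $P_n$ be the set of nonnegative vectors on $A_n$ that satisfy flow balance on $K_n$. Extend $z\in P_n$ by adding the flow in (b) and routing all flow that leaves $K_n$ along the rays in (c). The result lies in $F_n$. By Lemma 2.1, it is the only solution of $Mx=b$ that extends $z$ and is supported on $T^0\cup A_n$. Thus restriction is an affine bijection from $F_n$ onto $P_n$. Every feasible flow restricts to a point of $P_n$, so $\bigcup_nF_n$ is dense.

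Store a flow in $F_n$ as a point of the explicitly described polytope $P_n$. Its neighbors can be computed there. The pivots in Theorem 5.1 need only the constraints indexed by $A_n$, since only such arcs have left the tree.

The flow on any other arc of $T^0$ follows from the balance equations on a finite side of that arc. A finite side is found by searching from both ends in parallel. The same search in $\operatorname{supp}x$ implements Lemma 3.4. The remaining operations involve only finitely supported vectors and the finite sets $J_t$. □

**Corollary 5.5.** Consider a feasible staged network in which every node outside a given finite set has nonnegative supply and an outgoing arc. Then a tree with recourse exists, and Theorem 4.4 holds for a finitely implemented method using only tree pivots. This includes every pure-supply network of [10].

*Proof.* Take the sets $K_n$ to be unions of initial stages, with the given finite set inside $K_1$. Select the first outgoing arc at each node outside $K_1$. These arcs form a forest, since a cycle among them would be a finite directed cycle or would contain a directed ray from infinity.

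The system $P_1$ is a feasible finite network flow problem in which $\mathcal N\setminus K_1$ is contracted to a root. Add a feasible basis of this problem to the selected arcs. The result is a spanning tree satisfying (a) and (c). Routing each supply outside $K_n$ along the selected arcs gives (b), because every node has finitely many predecessors. The extension in the preceding proof shows that the tree is feasible. □

Recourse also allows infinitely many demand nodes. Suppose each period has a bounded number of plants and markets, with bounded integer supplies and demands, and one warehouse. Plants ship to that period's markets and warehouse. The warehouse ships to those markets and to the next warehouse. Costs are bounded and then geometrically discounted.

If each period's plants can serve that period's markets, take a feasible basis for each period separately, with surplus sent to the warehouse. Joining these bases by the warehouse arcs gives a tree with recourse, where $K_n$ consists of the first $n$ periods.

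## 6 Pure-supply networks

We return to the setting of [10]: a staged network with $b\ge0$ and an outgoing arc at every node. An *in-tree* $T$ selects one arc $(i,T(i))$ at each node. It is a feasible tree, with flow $x^T$, and changing one selection is a tree pivot [10, Lemmas 4.1–4.3].

We first show that the iterates of the layered method need not converge. For $n=1,2,\dots$, that method pivots until no arc with both ends within distance $n$ of a root has negative reduced cost.

**Example 6.1.** A root of supply 1 has arcs to the first nodes of two directed rays $p_1,p_2,\dots$ and $q_1,q_2,\dots$. For odd $k$, give $(p_k,p_{k+1})$ cost $2^{-k}$ and add a bypass $p_k\to z_k\to p_{k+1}$. For even $k$, do the same on the $q$-ray. All other costs and supplies are zero. This is a pure-supply network with $\beta=2^{-1/2}$.

Start from an in-tree that selects no arc into a node $z_k$. When layer $n$ is finished, exactly the bypasses with $k<n$ are selected. The route containing the arc of cost $2^{-n}$ then costs $\frac43 2^{-n}$, while the other costs $\frac23 2^{-n}$. The root must use the cheaper route. Its flow therefore alternates with the parity of $n$, however the entering arcs are chosen.

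Algorithm 1 prevents this behavior. For pure-supply networks there is also a simpler rule with a bound on the number of pivots.

Take $K_n$ and $A_n$ as in Lemma 2.2. Let $\pi^T(i)$ be the cost of the ray from $i$ in $T$, and let $V(i)$ be the infimum of the costs of all directed rays from $i$. Define $\pi^T_n$ and $V_n$ in the same way, counting only arcs in $A_n$. They vanish outside $K_n$ and are computed by finite backward recursion. With $\epsilon_n=\gamma\beta^n/(1-\beta)$,
$$|\pi^T(i)-\pi^T_n(i)|\le\epsilon_n,\qquad|V(i)-V_n(i)|\le\epsilon_n.\tag{6.1}$$

**Algorithm 2 (The two-test simplex method).** Start from any in-tree $T$. In sweep $n=1,2,\dots$, continue to pivot while some arc $(i,j)\in A_n$ satisfies both
$$c_{ij}+V_n(j)<c_{ij'}+V_n(j')-2\epsilon_n,\tag{6.2}$$
$$c_{ij}+\pi^T_n(j)<c_{ij'}+\pi^T_n(j')-2\epsilon_n,\tag{6.3}$$
where $j'=T(i)$. The pivot replaces $(i,j')$ by $(i,j)$.

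Test (6.3) is a truncated reduced-cost test of the kind used in [6]. Test (6.2) is in the spirit of action elimination [7].

**Theorem 6.2.** On a pure-supply network, Algorithm 2 enters only arcs of negative reduced cost, and no arc enters twice. The first $n$ sweeps thus make at most $|A_n|$ pivots, each with finite computation. The trees and their flows are eventually constant on each arc, and the limit is an optimal in-tree. After sweep $n$,
$$Z(x^T)-Z^\star\le\bar b\Big((2n+2)|K_n|\epsilon_n+2\sum_{k\ge n}|S_k|\epsilon_k\Big).$$

*Proof.* By (6.1) and (6.3), the entering arc has negative reduced cost. By (6.1) and (6.2), each pivot at $i$ strictly lowers $c_{i,T(i)}+V(T(i))$. This quantity depends only on the selected arc, so no arc enters twice. The trees therefore converge to an in-tree $T^\star$. The flow on an arc depends on finitely many selections, so it too is eventually constant.

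After sweep $n$, put $d=\pi^T_n-V_n$. For $i\in K_n$, choose $j$ with $V_n(i)=c_{ij}+V_n(j)$. If $(i,j)$ fails (6.2), then $d(i)\le d(j')+2\epsilon_n$. If it fails (6.3), then $d(i)\le d(j)+2\epsilon_n$. At least one test fails, so backward induction over the stages gives $d\le2n\epsilon_n$. Hence
$$0\le\pi^T(i)-V(i)\le(2n+2)\epsilon_n.\tag{6.4}$$
By (6.1), convergence of the trees implies $\pi^T(i)\to\pi^{T^\star}(i)$. Thus $\pi^{T^\star}=V$.

Every extremal flow is the flow of an in-tree. Indeed, two positive arcs out of one node would extend to two directed rays of positive arcs, whose union contains a cycle. Since $Z(x^T)=\sum_ib_i\pi^T(i)$, with absolute convergence, we get $Z^\star=\sum_ib_iV(i)$ and $T^\star$ is optimal. The error bound follows from (6.4) on $K_n$ and from $\pi^T-V\le2\epsilon_k$ on $S_k$. □

## 7 Conclusion

For locally finite networks with integer supplies, bounded feasible flows and uniformly vanishing cost tails, a monotone simplex method can converge to a single optimal extremal flow. Demands, degeneracy and multiple optima do not prevent this. Ordinary tree pivots suffice for all costs exactly when the initial tree is complete, and recourse makes every iteration finite.

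The results have limits. We give no pivot bound for Algorithm 1 and no test that recognizes when a given arc has settled. Our proofs rely on integrality and on bounded flows, so they do not cover the unbounded lot sizing model of [10, Section 6]. It would be interesting to find a rule for networks with demands that, like Algorithm 2, enters each arc a bounded number of times.

## References

[1] C.D. Aliprantis and K.C. Border. *Infinite Dimensional Analysis: A Hitchhiker's Guide.* Springer, 3rd edition, 2006.

[2] R.G. Bland. New finite pivoting rules for the simplex method. *Math. Oper. Res.*, 2(2):103–107, 1977.

[3] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.*, 2:39–45, 1955.

[4] A. Ghate, C.T. Ryan, and R.L. Smith. A simplex method for countably infinite linear programs. *SIAM J. Optim.*, 31(4):3157–3183, 2021.

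[5] A. Ghate, D. Sharma, and R.L. Smith. A shadow simplex method for infinite linear programs. *Oper. Res.*, 58(4):865–877, 2010.

[6] A. Ghate and R.L. Smith. A linear programming approach to nonstationary infinite-horizon Markov decision processes. *Oper. Res.*, 61:413–425, 2013.

[7] J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Oper. Res.*, 15(3):559–561, 1967.

[8] H.E. Romeijn, D. Sharma, and R.L. Smith. Extreme point characterizations for infinite network flow problems. *Networks*, 48(4):209–222, 2006.

[9] C.T. Ryan and R.L. Smith. Dual-based methods for solving infinite-horizon nonstationary deterministic dynamic programs. *Math. Program.*, 187, 2021.

[10] C.T. Ryan, R.L. Smith, and M. Epelman. A simplex method for uncapacitated pure-supply infinite network flow problems. *SIAM J. Optim.*, 28(3), 2018. Numbering follows the manuscript of February 2, 2018.

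[11] S.M. Ryan, J.C. Bean, and R.L. Smith. A tie-breaking rule for discrete infinite horizon optimization. *Oper. Res.*, 40:S117–S126, 1992.

[12] I.E. Schochetman and R.L. Smith. Infinite horizon optimization. *Math. Oper. Res.*, 14(3):559–574, 1989.

[13] T.C. Sharkey and H.E. Romeijn. A simplex algorithm for minimum-cost network-flow problems in infinite networks. *Networks*, 52(1):14–31, 2008.

[14] R.L. Smith and C.T. Ryan. A geometric simplex method in infinite-dimensional spaces. arXiv:2603.06948, 2026.
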